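\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\done}{\hfill$\square$\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{Order Reduction of Generic\\ Optimal Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An order reduction of an optimal control system is a submersion that maps
its extremals to the extremals of a system with fewer states. Borovikov's
criterion restates the existence of such a map in Hamiltonian terms, but does
not decide it. We decide it for generic systems. We consider smooth data,
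unconstrained controls, non-degenerate normal extremals, and factor systems
with at least one control. For every accessible control system with fewer
controls than states, a residual set of costs admits no reduction, even
locally. Linear-quadratic systems behave differently. For a generic one with
$n$ states and $n-k$ controls, $1\le k<n$, the least order of a factor system
is $k(3k-1)/2+1$ or $k(3k-1)/2+2$, according to an explicit spectral
condition. If that number is not less than $n$, no reduction exists. We also
correct Borovikov's criterion. When the image extremals are not singular, we
prove the corrected form globally and without his regularity assumptions.
\end{abstract}

\section{Introduction}

The usual way to lower the order of an optimal control problem is to divide
by a symmetry group. This theory has been developed in the presymplectic
setting \cite{ech}, on Lie algebroids \cite{mar}, and recently for Dirac
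structures and singular problems \cite{ilss}.

Borovikov \cite{bor}, extending work of Chernoplekov on variational systems,
studied a notion of reduction that needs no symmetry. A factor system of
\begin{equation}\label{LS}
\int_0^T L(q,u)\,dt\to extr,\qquad \dot q=f(q,u),\qquad q\in\R^n,\ u\in\R^m,
\end{equation}
is a problem of the same kind, with $\nu<n$ states, whose extremals include
the images of the extremals of (\ref{LS}) under a submersion $y=y(q,u)$,
$v=v(q,u)$. His main result \cite[Proposition 4]{bor} says that, near regular
points, factor systems correspond to observable factors of the Hamiltonian
system. He turns this into a system of nonlinear partial differential
equations \cite[Proposition 5]{bor} and exhibits solutions in examples. The
criterion does not say which systems can be reduced, or how far.

The closest related results concern the case where the order does not change.
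In the inverse problem of the calculus of variations, Lagrangians correspond
to invariant 2-forms that vanish on the vertical subspaces, and Lie
differentiation gives algebraic conditions on these forms \cite{hen,cpt}. In
inverse optimal control, Jean, Maslovskaya and Zelenko \cite{jmz} recover the
costate from the trajectory and prove that a generic sub-Riemannian metric on
a given distribution is affinely rigid. The linear-quadratic inverse problem
is treated in \cite{jm}. These works compare two costs for one control
system. In order reduction the second control system is unknown, and so is
the map, which may mix states with controls.

We improve the result of \cite{bor} in three ways. Throughout, $\rank f_u=m$,
extremals are normal and non-degenerate, and a factor system has at least one
control.

First, we strengthen the criterion (Proposition \ref{p:lift}). If no extremal
is mapped to a singular curve, the Hamiltonian morphism exists globally and
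is unique, with no constant rank assumption and with equilibria allowed. This
morphism need not be a submersion. In that respect \cite[Proposition 4]{bor}
has to be corrected (Example 1).

Second, we decide the criterion for generic costs (Proposition
\ref{p:generic}). Fix any accessible control system with $m<n$. Then a
residual set of smooth costs admits no reduction on any open set. For
$m=n\ge2$, in contrast, every cost admits local reductions away from
equilibria.

Third, we find the least order of a factor system for a generic
linear-quadratic problem with $k=n-m\ge1$ (Proposition \ref{p:lq}). It is
governed by the number $P=k(3k-1)/2$. No reduction, linear or not, has order
$\le P$. If $n\ge P+3$, a linear reduction of order $P+1$ or $P+2$ exists,
however large $n$ is.

The last two statements are the main results. Both rest on a linear
obstruction, which adapts the method of \cite{hen,cpt}. A morphism need not
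respect the vertical subspaces, so we work with a smaller family of subspaces
that every morphism sends into the vertical ones.

\section{Lagrangian Systems and Their Reductions}

All objects are $C^\infty$. Let $M\subset\R^n$ and $U\subset\R^m$ be open,
with $m\ge1$. A {\it Lagrangian system} $LS$ of order $n$ is a problem
(\ref{LS}) on $M\times U$ with $\rank f_u=m$ everywhere. We write covectors as
rows and put
\[
\cH=pf-L,\qquad Z=\{(q,u,p):\ \cH_u=0,\ \det\cH_{uu}\ne0\}.
\]
The functions $(q,p)$ are local coordinates on $Z$. So $Z$ carries the
symplectic form $\omega=dp_i\wedge dq^i$, the Hamiltonian $H=\cH|_Z$, and the
Hamiltonian field $h$ given by $\dot q=f$, $\dot p=-\cH_q$. Tangent vectors
with $\delta q=0$ are called {\it vertical}.

Put $k=n-m$. The equation $pf_u=L_u$ defines an affine bundle of rank $k$
over $M\times U$, and $Z$ is open in it. Hence the projection
$\Delta:Z\to M\times U$ is a submersion, with kernel
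\[
K=\ker d\Delta=\{\delta q=0,\ \delta u=0,\ \delta p\,f_u=0\}.
\]
An {\it extremal} is the image under $\Delta$ of a trajectory of $h$. Since
$f_u\neq0$, the function $f$, and hence the field $h$, is nonzero on an open
dense set.

For the non-degenerate systems of \cite{bor}, the equation $\cH_u=0$ has a
unique smooth solution $\hat u(p,q)$. Then $f_u^T+\cH_{uu}\hat u_p=0$, so
$\cH_{uu}$ is invertible and $Z=T^*M$. We do not need this global assumption.

Let $LS'$ be a second Lagrangian system, with equation $\dot y=F(y,v)$ and
cost $Q(y,v)$ on $N\times V\subset\R^\nu\times\R^\mu$, where $\mu\ge1$. Its
costate is $x$, and its other objects are marked with primes.

\begin{definition}
Let $W\subset Z$ be open and nonempty. A morphism over $W$ is a smooth map
$\Psi:\Delta(W)\to N\times V$ such that $\Psi\Delta z(t)$ is an extremal of
$LS'$ for every compact arc $z(t)$ of a trajectory of $h$ in $W$. It is a
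reduction of order $\nu$ if it is a submersion and $\nu<n$. The system $LS$
is irreducible if it has no reduction over any $W$ to any $LS'$.
\end{definition}

\begin{definition}
A Hamiltonian morphism is a smooth map $\phi:W\to Z'$ with
$d\phi(h)=h'\circ\phi$. It is observable if $K$ annihilates $y\circ\phi$ and
$h(y\circ\phi)$. It is a lift of $\Psi$ if $\Delta'\phi=\Psi\Delta$.
\end{definition}

These are local versions of the notions of \cite{bor}. Our negative results
apply to all reductions. The reductions constructed in Propositions
\ref{p:full} and \ref{p:lq} have submersive lifts, so they are factorizations
on the Hamiltonian side as well.

We shall often use the following property of related vector fields. For a
Hamiltonian morphism $\phi$ and a vector field $X$,
\begin{equation}\label{related}
d\phi(X)\equiv0\quad\Longrightarrow\quad d\phi([h,X])\equiv0 .
\end{equation}

\section{Existence of the Lift}

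A solution $(y(t),v(t))$ of $\dot y=F(y,v)$ is {\it singular} if the system
$\dot x=-xF_y$, $xF_v=0$ has a nonzero solution along it.

\begin{proposition}\label{p:lift}
Let $LS$ and $LS'$ be Lagrangian systems, and let $W\subset Z$ be open.
\begin{enumerate}
\item Every lift is observable. Conversely, an observable Hamiltonian
morphism $\phi$ is locally the lift of a morphism $\Psi$. This holds on all
of $W$ if the fibres of $\Delta|_W$ are connected. If $\phi$ is a submersion,
so is $\Psi$.
\item Every morphism over $W$ has a lift near each point of an open dense
subset of $W$.
\item If a morphism over $W$ maps no maximal trajectory of $h|_W$ to a
singular curve, then it has exactly one lift on the whole of $W$.
\end{enumerate}
\end{proposition}

Parts 1 and 2 are essentially in \cite{bor}. We prove all three parts, using
the linearity of the costate equations.

\medskip
Proof. 1. For a lift, both $y\circ\phi$ and $h(y\circ\phi)=F\circ\Psi\Delta$
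factor through $\Delta$. Conversely, suppose that $K$ annihilates
$y\circ\phi$ and $F(y,v)\circ\phi$. Since $F_v$ is injective, $K$ annihilates
$v\circ\phi$. So $\Delta'\phi$ is constant on connected fibres of $\Delta$
and descends to the required map $\Psi$. The last claim follows from
$\Delta'\phi=\Psi\Delta$.

For the other parts, let $z(t)$ be the trajectory through $z\in W$, taken on
a compact interval $I$ around $0$. Along $\Psi\Delta z(t)$ the costate has to
satisfy
\[
\dot x=-xF_y+Q_y,\qquad xF_v=Q_v .
\]
The solution of the first equation is affine in $\xi=x(0)$. The second
equation therefore takes the form
\begin{equation}\label{lin}
\xi\,\Sigma(z,t)=\sigma(z,t)\qquad (t\in I)
\end{equation}
with smooth $\Sigma$ and $\sigma$. By the definition of a morphism,
(\ref{lin}) has a solution that gives a trajectory in $Z'$. Put
\[
G_I(z)=\int_I\Sigma\Sigma^Tdt,\qquad g_I(z)=\int_I\sigma\Sigma^Tdt .
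\]
Every solution of (\ref{lin}) solves $\xi G_I=g_I$, and the two homogeneous
systems have the same solutions. Hence (\ref{lin}) is equivalent to
$\xi G_I=g_I$. Moreover, $\ker G_I$ consists of the initial values of the
solutions of $\dot x=-xF_y$, $xF_v=0$ on $I$.

2. Near a point where $h\ne0$, take a small transversal to $h$ and a short
interval $I$. On an open dense subset of the transversal, $G_I$ has locally
constant rank, so its pseudoinverse $G_I^+$ is smooth. At a point $s_1$ of
this subset choose a solution $\xi_1$ of (\ref{lin}) that gives a trajectory
in $Z'$. Then
\[
\xi(s)=g_IG_I^++\xi_1(1-G_IG_I^+)
\]
is a smooth solution with $\xi(s_1)=\xi_1$. Extend it along the trajectories
by the costate equation. Near $s_1$ the resulting map takes values in $Z'$
and is a lift. Such points $s_1$ are dense in $W$.

3. As $I$ exhausts the maximal interval of $z$, the spaces $\ker G_I(z)$
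decrease and have zero intersection. So $G_I(z)$ is invertible for some $I$,
and the same $I$ serves for all nearby points. Thus $\xi=g_IG_I^{-1}$ is
smooth. By uniqueness, $\xi$ does not change when $I$ is enlarged, the point
$\phi(z)=(\Psi\Delta z,\xi(z))$ lies in $Z'$, and $\phi(z(t))$ is a
trajectory of $h'$. Any lift solves (\ref{lin}), so it equals $\phi$. \done

In \cite[Proposition 4]{bor} the Hamiltonian morphism is also asserted to be
a factorization, and hence a submersion. This can fail even for linear
systems.

\medskip
{\bf Example 1.} Let $LS$ and $LS'$ be given by
\begin{gather*}
\dot q_1=u_1,\quad \dot q_2=u_2,\quad \dot q_3=q_4,\quad \dot q_4=u_3,\qquad
L=u_1u_2+\tfrac12(q_2^2+q_3^2+u_3^2),\\
\dot y_1=y_2,\quad \dot y_2=y_3,\quad \dot y_3=v,\qquad Q=\tfrac12v^2 .
\end{gather*}
The extremals of $LS$ satisfy $\dot u_1=q_2$, $\dot u_2=0$ and
$q_3^{(4)}=-q_3$. Those of $LS'$ are given by $y_1^{(6)}=0$. So
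$(y_1,y_2,y_3,v)=(q_1,u_1,q_2,u_2)$ is a surjective reduction.

Now let $\phi$ be any local observable Hamiltonian morphism, and put
$Y=y_1\circ\phi$. Up to signs, the components of $\phi$ are
$Y,hY,\dots,h^5Y$, and $h^6Y=0$. Write $h(z)=Sz$. The covector
$\pi(t)=d(Y\circ e^{tS})_z$ is polynomial in $t$. For
$\kappa=\partial/\partial p_3\in K$, observability gives
$\pi(t)e^{-tS}\kappa=0$.

The vector $\kappa$ is cyclic for the block $(q_3,q_4,p_3,p_4)$, on which $S$
has four distinct eigenvalues. Distinct exponentials are independent over the
polynomials, so $\pi(t)$ vanishes on this block. Hence $\rank d\phi\le4<6$,
and no observable Hamiltonian morphism between these systems is a submersion.

\medskip
{\bf Example 2.} The hypothesis of part 3 cannot be omitted. Take $\dot q=u$
and $L=|u|^2/2$ in $\R^3$. Take $\dot y_1=v$, $\dot y_2=0$ and $Q=v^2/2+y_2$.
Then $(y_1,y_2,v)=(q_1,u_2,u_1)$ is a reduction. A lift would satisfy
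$h(x_2\circ\phi)=1$, which is impossible at an equilibrium of $h$.

\medskip
For factor systems with $\mu=\nu$ the criterion can be made explicit at once.
Let $\mathcal D$ be the distribution spanned by the Lie algebra generated by
the fields $\ad_h^jX$, where $j\ge0$ and $X$ is a section of $K$.

\begin{proposition}\label{p:full}
Suppose that $\mathcal D$ has constant corank $r$ near $z$. Let $\mu=\nu$,
and let $z'\in Z'$ satisfy $h'(z')\ne0$. A submersive morphism over a
neighbourhood of $z$ with $\Psi\Delta z=\Delta'z'$ exists iff $2\nu\le r$ and
$h(z)\notin\mathcal D_z$.
\end{proposition}

Proof. Necessity. Here $\Delta'$ is an open embedding. So
$\phi=\Delta'^{-1}\Psi\Delta$ is a submersive lift that annihilates $K$. By
(\ref{related}) it annihilates $\mathcal D$, while $d\phi(h(z))\ne0$.

Sufficiency. The field $h$ preserves $\mathcal D$ and projects to a
nonvanishing field on the $r$-dimensional local leaf space. Rectify this
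field and $h'$, and take a coordinate projection $\R^r\to\R^{2\nu}$ that
relates them. The resulting submersion is a Hamiltonian morphism. It
annihilates $K$, so it is observable, and Proposition \ref{p:lift} applies.
\done

\section{Linear Conditions of Factorization}

The equations of factorization in \cite{bor} read
$\mathcal L_h(x_i\,dy^i)=d\tilde Q$, where $\mathcal L_h$ is the Lie
derivative and $y$, $hy$, $\tilde Q$ factor through $\Delta$. We extract from
them a linear algebraic system at a single point.

Let $X_1,\dots,X_k$ be a local frame of $K$. Let $K_1(z)$ be the span at $z$
of the fields $X_a$ and $[h,X_a]$. We call {\it generators} the bivector
fields
\begin{equation}\label{gen}
\mathcal L_h^j(X\wedge Y),\qquad j\ge0,\quad
X,Y\in\{X_a,\ [h,X_a]:\ 1\le a\le k\}.
\end{equation}

\begin{definition}
The space $\cB_z\subset\Lambda^2T_zZ$ is the span of the generators at $z$.
The space $\cA_z\subset\Lambda^2T^*_zZ$ is its annihilator.
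\end{definition}

By the Leibniz rule, these spaces do not depend on the frame.

\begin{proposition}\label{p:bound}
If $\phi$ is a lift, then $\Omega=\phi^*\omega'$ belongs to $\cA_z$ at every
point of its domain. If there is a reduction of order $\nu$ over $W$, then
for every $z\in W$ the space $\cA_z$ contains a nonzero form of rank at most
$2\nu$.
\end{proposition}

Proof. Write $x,y$ for $x\circ\phi,y\circ\phi$. From $X_ay=0$ and $X_a(hy)=0$
we get $[h,X_a]y=0$. So $\Omega=dx_i\wedge dy^i$ annihilates the generators
with $j=0$. Since $\mathcal L_h\Omega=0$, differentiation along $h$ shows
that it annihilates all the generators.

Suppose that $\Psi$ is a submersion. Then $\rank d\phi\ge\nu+\mu>\nu$, so the
image of $d\phi$ is not isotropic and $\Omega_z\ne0$. Clearly
$\rank\Omega_z\le2\nu$. By Proposition \ref{p:lift}, this proves the second
claim on a dense subset of $W$. At the remaining points, take a limit of such
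forms normalized to unit length. \done

Applied to the identity morphism, this proof shows that $K_1$ is vertical and
that $\omega\in\cA_z$.

The energy integral can restrict $\cB_z$ further. Let $O_1\subset M\times U$
be the set where $f\notin\operatorname{Im}f_u$. Let $O_2$ be the interior of
the set where $0\ne f\in\operatorname{Im}f_u$. Their union is open and dense.
Over it $h$ is not vertical, $C_z=\ker dH_z$ is a hyperplane, and the kernel
of $\omega|_{C_z}$ is $\R h$.

On $K$ we have $dH=\delta p\,f$. So $dH|_K\ne0$ over $O_1$, whereas over
$O_2$ all the fields $\ad_h^jX_a$ annihilate $H$. Put
\[
E_z=T_zZ\ \text{ over }O_1,\qquad E_z=C_z\ \text{ over }O_2 .
\]
For a subspace $E$, let $\Lambda_0^2E$ be the kernel of $\omega$ on
$\Lambda^2E$. In both cases $\cB_z\subset\Lambda^2_0E_z$.

\begin{definition}
A point $z$ over $O_1\cup O_2$ is rigid if $\cB_z=\Lambda_0^2E_z$.
\end{definition}

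Rigidity is certified by one nonzero minor formed from finitely many
generators. In particular, it is an open condition.

\begin{proposition}\label{p:rigid}
Let $n\ge2$. If $W$ contains a rigid point, there is no reduction over $W$.
\end{proposition}

Proof. Suppose that there is one. By Proposition \ref{p:lift} we may shrink
$W$ so that all its points are rigid and a lift $\phi$ exists. The form
$\Omega=\phi^*\omega'$ vanishes on $\Lambda_0^2C_z$. Hence
$\Omega|_{C}=c\,\omega|_{C}$ for a smooth function $c$.

Assume that $c\ne0$ on some open set. There $\rank\Omega\ge2n-2$, so
$\nu=n-1$ and $\phi$ is a submersion. The plane $\ker d\phi$ meets $C$
nontrivially, and the intersection lies in $\ker\Omega|_C=\R h$. Thus
$d\phi(h)=0$, and $h'$ vanishes on an open set. This is impossible, because
$\mu\ge1$.

So $c\equiv0$. Then $d\phi(C)$ is isotropic, and $\rank d\phi\le\nu+1$. But
$\Delta'\phi=\Psi\Delta$ has rank $\nu+\mu\ge\nu+1$. Therefore
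$\ker d\phi=\ker d(\Psi\Delta)$, and this space contains $K$ and has
dimension $2n-\nu-1\le2n-2$. By (\ref{related}), we have
$\cB_z\subset\Lambda^2\ker d\phi$. Rigidity now gives
\[
\binom{2n-1}{2}-1\le\dim\cB_z\le\binom{2n-2}{2},
\]
which is false for $n\ge2$. \done

Remark. Over $O_2$ the function $H$ depends only on $(q,u)$. So $y=H$ maps
the extremals to solutions of $\dot y=0$, whatever the cost. This is why a
factor system is required to have a control.

\section{Factorization for a Generic Cost}

We now fix the control system and vary the cost. We assume only that the
system has no uncontrolled part.

\begin{definition}
The system $\dot q=f(q,u)$ is accessible if there is no submersion $y(q)$
into $\R^s$, $s\ge1$, for which $y_qf(q,u)$ is a function of $y$ alone on a
nonempty open subset of $M\times U$.
\end{definition}

Controllable linear systems and bracket generating driftless systems are
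examples. The following is our first main result.

\begin{proposition}\label{p:generic}
Let $n\ge2$, and let $\dot q=f(q,u)$ be an accessible system with
$\rank f_u=m$.
\begin{enumerate}
\item If $m<n$, there is a residual set of costs $L\in C^\infty(M\times U)$
for which the rigid points are open and dense in $Z$. For these costs $LS$ is
irreducible. This holds in both the compact-open and the Whitney $C^\infty$
topology.
\item If $m=n$, then for every cost, every $z\in Z$ with $h(z)\ne0$ and every
$\nu$ with $1\le\nu<n$, there is a reduction of order $\nu$ over a
neighbourhood of $z$.
\end{enumerate}
\end{proposition}

Proof. Part 2 follows from Proposition \ref{p:full} with $\mathcal D=0$,
$F=v$ and $Q=|v|^2/2$.

For part 1 we use Lemma \ref{l:rigid} of the next section. It gives a
countable dense set of points $w_i\in O_1\cup O_2$ such that, for each $i$,
some germ of a cost has a rigid point over $w_i$.

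In the variables $(q,u,p)$ the field $h$ is
\[
\dot q=f,\qquad \dot p=-\cH_q,\qquad
\dot u=-\cH_{uu}^{-1}\bigl(\cH_{uq}f-f_u^T\cH_q^T\bigr).
\]
We can take $X_a=\kappa_a(q,u)\,\partial/\partial p$, where $\kappa_af_u=0$,
independently of $L$. So the components of each generator over $w_i$ are
polynomials in $p$, in a finite jet of $L$ at $w_i$, and in
$1/\det\cH_{uu}$.

Take a minor that certifies rigidity for the germ chosen at $w_i$, and
multiply it by a high power of $\det\cH_{uu}$. We obtain a nonzero polynomial
$R_i$ on the vector space of pairs $(p,j)$, where $j$ is a jet of some fixed
order at $w_i$ and $pf_u=L_u$. If $R_i(p,j)\ne0$, then $(w_i,p)$ is a rigid
point of $Z$ for every cost with jet $j$.

The projection $(p,j)\mapsto j$ is linear and onto. Hence the jets $j$ for
which $R_i$ vanishes on the whole fibre form a proper algebraic set. The
costs whose jets at $w_i$ avoid this set are open and dense in either
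topology. Let $L$ belong to all these open dense sets. Then the rigid points
are dense in each fibre $\Delta^{-1}(w_i)$.

Since $\Delta$ is open, every nonempty open set $W\subset Z$ meets one of
these fibres. So $W$ contains a rigid point, and Proposition \ref{p:rigid}
applies. \done

\section{Existence of a Rigid Point}

We first need a reference trajectory. The next lemma is a form of the known
results on nonsingular controls \cite{son,cor}. We prove the version that we
use.

\begin{lemma}\label{l:curve}
If the system is accessible, then every nonempty open set $O\subset M\times U$
contains a solution $\gamma(t)=(q(t),u(t))$ of $\dot q=f$ that has no
singular arc.
\end{lemma}

Proof. Introduce variables $u_0=u,u_1,u_2,\dots$ for the derivatives of the
control, and consider functions of finitely many variables. Put
\[
D=f\,\partial_q+\sum_ju_{j+1}\partial_{u_j},\qquad
B_0=f_u,\qquad B_{j+1}=DB_j-f_qB_j .
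\]
Let $r$ be the largest rank that the columns of all the $B_j$ attain over
$O$.

Suppose that $r=n$. Take a control with a finite jet at which this rank is
attained, and a short arc of its trajectory. On any subarc, the equations
$\dot p=-pf_q$ and $pf_u=0$ imply $pB_j=0$ for all $j$. So $p=0$, as
required.

Suppose that $r<n$. Choose columns $b_1,\dots,b_r$ that depend only on
$q,u_0,\dots,u_l$ and are independent on a box in these variables. Over this
box they span all the columns. Let $\mathcal S$ be the module generated by
the fields $b_i\partial_q$ and all the $\partial_{u_j}$. We have
\[
[D,\partial_{u_{j+1}}]=-\partial_{u_j},\qquad
[D,\partial_{u_0}]=-B_0\partial_q,\qquad
[D,B_j\partial_q]=B_{j+1}\partial_q .
\]
The derivations $X$ with $[X,\mathcal S]\subset\mathcal S$ form a Lie
algebra. It contains $D$, and it contains $\partial_{u_j}$ for $j>l$. By the
relations above, it contains all the $\partial_{u_j}$ and all the
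$b_i\partial_q$.

Hence the span of the $b_i$ depends only on $q$ and is involutive. Let $y(q)$
be $n-r$ independent local first integrals of this distribution. For
$X\in\mathcal S$ we get $X(Dy)=D(Xy)-[D,X]y=0$. So $Dy=y_qf$ is locally a
function of $y$, contrary to accessibility. \done

\begin{lemma}\label{l:rigid}
Let the system be accessible and let $m<n$. For every nonempty open set
$O\subset M\times U$, some germ of a cost has a rigid point over $O$.
\end{lemma}

We choose a cost that makes $\cB_z$ as large as possible, and show that this
forces $\cB_z$ to be invariant under a large group. Transporting subspaces by
the linearized flow is the method of Jacobi curves \cite{ag}. Varying that
flow by perturbations along an orbit is the method of Franks' lemma, for
which see \cite{lrr}.

\medskip
Proof. Shrink $O$ so that it lies in $O_1$ or in $O_2$. In the second case
$m\ge2$, and hence $n\ge3$. Indeed, if $m=1$ then $f_u\in\R f$ on $O_2$. The
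line $\R f$ then depends locally only on $q$, and its first integrals
contradict accessibility.

Take $\gamma$ from Lemma \ref{l:curve}. Since $\dot q\ne0$, after shortening
$\gamma$ there is a function $\tau(q)$ with $\tau(q(t))=t$. Call a cost
{\it adapted} on an arc of $\gamma$ if $dL=0$ and $\det L_{uu}\ne0$ along
that arc. One such cost is $\frac12|u-u(\tau(q))|^2$. For an adapted cost,
$z(t)=(\gamma(t),p=0)$ is a trajectory of $h$.

\smallskip
{\it Step 1. Maximal dimension.} Choose $t_0$, and a cost $L$ adapted near
$t_0$, so that $d=\dim\cB_{z(t_0)}$ is as large as possible. Some $d$
generators are independent on an interval $J=[t_-,t_+]$ around $t_0$. By
maximality they span $\cB_{z(t)}$ on $J$. Their Lie derivatives along $z(t)$
are therefore combinations of them with smooth coefficients. It follows that
the linearized flow $\Gamma(t):T_{z(t_-)}Z\to T_{z(t)}Z$ maps $\cB_{z(t_-)}$
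onto $\cB_{z(t)}$.

The same argument applies to any smooth family $L_\varepsilon$ of adapted
costs with $L_0=L$, because the $d$ generators stay independent for small
$\varepsilon$. We compare these systems in the coordinates $(q,p)$, and write
$\Gamma_\varepsilon$ for their linearized flows.

Use $\Gamma(t)$ to identify all tangent spaces along $z(t)$ with
$T=T_{z(t_-)}Z$. Then $\omega$, $h$, $dH$, $E$ and $\cB$ are constant, while
$K(t)$ and $K_1(t)$ move. Identify $\mathfrak{sp}(T)$ with the quadratic
forms on $T$ under the Poisson bracket. Let $\mathfrak g$ be the subalgebra
that preserves $\cB$. Let $\cN(t)\subset T^*$ be the annihilator of
$K(t)+\R h$.

\smallskip
{\it Step 2. If $t_-<t_1<t_+$ and $\alpha\in\cN(t_1)$, then
$\alpha^2\in\mathfrak g$.} At $z(t_1)$ we have $\alpha=\Delta^*\theta$ for a
covector $\theta$ with $\theta\dot\gamma(t_1)=0$. The function
$a(q,u)=\theta\bigl((q,u)-\gamma(\tau(q))\bigr)$ vanishes on $\gamma$, and
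its differential at $\gamma(t_1)$ is $\theta$. Let $\chi$ be supported in the
interior of $J$, and put
\[
L_\varepsilon=L-\tfrac{\varepsilon}{2}\,\chi(\tau(q))\,a^2 .
\]
For small $\varepsilon$ these costs are adapted, and they equal $L$ near
$\gamma(t_\pm)$. By Step 1, the symplectic map
$\Gamma(t_+)^{-1}\Gamma_\varepsilon(t_+)$ preserves $\cB$.

Since $\cH_u=0$ on $Z$, we have
$\partial_\varepsilon H_\varepsilon|_{\varepsilon=0}
=\frac12\chi(\tau)(a\circ\Delta)^2$. The quadratic part of this function at
$z(t)$ is $\frac12\chi(t)\alpha(t)^2$, where
$\alpha(t)=d(a\circ\Delta)_{z(t)}$. By variation of constants, the derivative
of $\Gamma(t_+)^{-1}\Gamma_\varepsilon(t_+)$ at $\varepsilon=0$ corresponds
to the form $\frac12\int\chi(t)\alpha(t)^2dt$. This form thus lies in
$\mathfrak g$. Letting $\chi$ tend to the delta function at $t_1$ gives
$\alpha^2\in\mathfrak g$.

\smallskip
{\it Step 3. The space $\cB$ is invariant under the stabilizer of $h$ in
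$Sp(T)$.} We first show that, for every subinterval $J'\subset J$,
\begin{equation}\label{cap}
\bigcap_{t\in J'}\bigl(K(t)+\R h\bigr)=\R h .
\end{equation}
A vector in the intersection is a solution of the linearized system with
$(\delta q,\delta u)=s(t)\dot\gamma(t)$. The linearized state equation gives
$\dot s\,\dot q=0$, so $s$ is constant. After subtracting $sh$ we have
$\delta q=0$ and $\delta u=0$. Then $\delta\dot p=-\delta p\,f_q$ and
$\delta p\,f_u=0$. Since $\gamma$ has no singular arc, $\delta p=0$. This
proves (\ref{cap}).

Next, the Poisson bracket does not vanish identically on $\cN(t)$. If
$m\ge2$, this holds because $\dim\cN(t)=n+m-1>n$. If $m=1$, we are over
$O_1$. The $n$-dimensional space $K(t)+\R h$ is then not Lagrangian, because
$dH|_K\ne0$, and so neither is its annihilator.

Take $J'$ in the interior of $J$, so short that the bracket does not vanish
identically on $\cN(t)\times\cN(t')$ for any $t,t'\in J'$. Let
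$\alpha\in\cN(t)$ and $\beta\in\cN(t')$. Then
\[
\{\alpha^2,\beta^2\}=4\{\alpha,\beta\}\,\alpha\beta .
\]
So $\alpha\beta\in\mathfrak g$ for a dense set of such pairs, and hence for
all of them. By (\ref{cap}), the spaces $\cN(t)$, $t\in J'$, span the
annihilator of $h$. Thus $\mathfrak g$ contains all quadratic forms with $h$
in their kernel.

These forms make up the Lie algebra of the stabilizer of $h$. The stabilizer
is connected, being a semidirect product of $Sp(2n-2,\R)$ and a Heisenberg
group. The claim follows.

\smallskip
{\it Step 4. Rigidity.} For some $t\in J$ we have $\dim K_1(t)\ge2$.
Otherwise $K_1(t)=K(t)$ on $J$. Then $K(t)$ is a constant line different from
$\R h$, contrary to (\ref{cap}).

Choose independent $X,Y\in K_1(t)$ with $dH(Y)=0$. Over $O_1$ we can arrange
$dH(X)=1$, and over $O_2$ we have $dH(X)=0$. Both vectors are vertical, so
$\omega(X,Y)=0$ and $X,Y,h$ are independent. Also $X\wedge Y\in\cB$.

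By Witt's extension theorem, the stabilizer of $h$ moves the plane spanned by
$X,Y$ to any plane of the following type:
\begin{itemize}
\item over $O_1$, an isotropic plane not contained in $C$;
\item over $O_2$, an isotropic plane in $C$ that does not contain $h$.
\end{itemize}
In both cases these planes are dense among the isotropic planes of $E$. In
the second case this uses $n\ge3$.

So any $\Omega\in\cA_{z(t)}$ vanishes on all isotropic planes of $E$. For
every $X'\in E$, the functional $\Omega(X',\cdot)|_E$ is then a multiple of
$\omega(X',\cdot)|_E$. A linear map whose values are pointwise multiples of
those of another linear map is a constant multiple of it. Hence
$\Omega|_E\in\R\,\omega|_E$, which means that $\cB=\Lambda_0^2E$. \done

\section{Linear-Quadratic Systems. Building the Smallest Factor System}

Let $f=Aq+Bu$ with $\rank B=m$, and let $L$ be a quadratic form in $(q,u)$
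with $L_{uu}$ invertible. As in \cite{bor}, costs need not be convex. Then
$Z=\R^{2n}$ and $h(z)=Sz$ for a Hamiltonian matrix $S$. The spaces $K$ and
$K_1=K+SK$ are constant. So is $\cA$, which is the largest $S$-invariant
space of 2-forms vanishing on $K_1$.

Put
\[
P=\frac{k(3k-1)}2,\qquad k=n-m .
\]
If $S$ has a real or a purely imaginary eigenvalue, let $\nu_*=P+1$.
Otherwise let $\nu_*$ be the least even number greater than $P$. The
following is our second main result.

\begin{proposition}\label{p:lq}
Let $1\le m<n$. The following statements hold for all data $(A,B,L)$ outside
a proper algebraic set.
\begin{enumerate}
\item Every reduction, over any open set and to any Lagrangian system, has
order at least $\nu_*$. In particular, $LS$ is irreducible if $\nu_*\ge n$.
\item If $\nu_*<n$, there is a surjective linear reduction to a
linear-quadratic system of order $\nu_*$. It has a surjective linear lift.
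\end{enumerate}
\end{proposition}

For $k=1,2,3,4$ the numbers $P+1$ are $2,6,13,23$. For instance, a generic
system with $m=n-2$ is irreducible for $n\le6$, and reduces to order $6$ for
every $n\ge7$.

To describe the genericity condition we work over $\CC$. Call $S$
{\it non-resonant} if its eigenvalues $\pm\lambda_1,\dots,\pm\lambda_n$ are
such that the numbers $\pm\lambda_i\pm\lambda_j$, $i<j$, are all distinct.
The spectrum is then simple, and
\[
\omega=\sum_{i=1}^n\omega_i,\qquad \omega_i=a_i\wedge b_i,\qquad
a_iS=\lambda_ia_i,\qquad b_iS=-\lambda_ib_i .
\]
The restriction of $\omega_i$ to $K_1$ is described by three bilinear forms
on $K$, namely $\omega_i(\kappa,\kappa')$, $\omega_i(\kappa,S\kappa')$ and
$\omega_i(S\kappa,S\kappa')$. This triple equals
$c_i=c(\lambda_i,a_i|_K,b_i|_K)$, where
\begin{equation}\label{c}
c(\lambda,a,b)=\bigl(a\wedge b,\ -\lambda(a\otimes b+b\otimes a),\
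-\lambda^2a\wedge b\bigr).
\end{equation}
It lies in $\Lambda^2K^*\oplus\operatorname{Sym}^2K^*\oplus\Lambda^2K^*$, a
space of dimension $P$. Since $K_1$ is isotropic, $\sum c_i=0$.

\begin{definition}
A pair $(S,K)$ with $K+SK$ isotropic is in general position if $S$ is
non-resonant and any $\min(P,n-1)$ of the vectors $c_1,\dots,c_n$ are
linearly independent.
\end{definition}

Proof of Proposition \ref{p:lq}. By Lemma \ref{l:gp} of the next section, we
may assume that $(S,K)$ is in general position. In particular every $c_i$ is
nonzero, so no eigencovector of $S$ vanishes on $K$.

\smallskip
{\it The space $\cA$.} The complexification $\cA_\CC$ is $S$-invariant, so it
is the sum of its intersections with the eigenspaces of $S$ on 2-forms. The
zero eigenspace is spanned by the $\omega_i$. By non-resonance, every other
eigenspace is spanned by one form $e\wedge e'$, where $e,e'$ are
eigencovectors with eigenvalues $\lambda\ne\lambda'$. Choose $\kappa\in K$
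with $e(\kappa)e'(\kappa)\ne0$. Then
\[
(e\wedge e')(\kappa,S\kappa)=(\lambda'-\lambda)\,e(\kappa)e'(\kappa)\ne0,
\]
so $e\wedge e'\notin\cA_\CC$. Therefore
\[
\cA_\CC=\Bigl\{\sum r_i\omega_i:\ \sum r_ic_i=0\Bigr\}.
\]
The rank of $\sum r_i\omega_i$ is twice the size of its support
$\{i:r_i\ne0\}$.

\smallskip
{\it The lower bound.} If $n\le P+1$, the only relation among the $c_i$ is
$\sum c_i=0$. Then $\cA=\R\omega$, and $LS$ is irreducible by Proposition
\ref{p:bound}.

If $n>P+1$, the support of a nonzero form in $\cA$ has more than $P$
elements. Complex conjugation permutes the $\omega_i$, and it fixes
$\omega_i$ exactly when $\lambda_i$ is real or imaginary. The support of a
real form is invariant under this permutation, so it has at least $\nu_*$
elements. Proposition \ref{p:bound} gives $\nu\ge\nu_*$.

\smallskip
{\it The factor system.} Let $\nu_*<n$. By the definition of $\nu_*$, there
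is a conjugation invariant set $I$ of $\nu_*$ indices. For each $i\in I$, the
vectors $c_j$ with $j\in I\setminus\{i\}$ span the whole $P$-dimensional
space. So some relation supported in $I$ has $r_i\ne0$. The space of forms in
$\cA_\CC$ supported in $I$ is conjugation invariant, and hence is spanned by
real forms. A generic real form $\Omega$ in it has support exactly $I$.

Let $\phi:Z\to Z'=Z/\ker\Omega$ be the projection. The form $\Omega$ is
$S$-invariant and has rank $2\nu_*$. It makes $Z'$ a symplectic space, on
which $S$ induces a Hamiltonian matrix $S'$. The space $\phi(K_1)$ is
isotropic. So there are linear canonical coordinates $(x,y)$ on $Z'$ with
$\phi(K_1)\subset\{y=0\}$. In these coordinates the Hamiltonian of $S'$ is
\begin{equation}\label{H'}
H'=\tfrac12\,xD'x^T+xA'y-\tfrac12\,y^TC'y
\end{equation}
with symmetric matrices $D'$ and $C'$.

We claim that $D'\ne0$. Otherwise $\{y=0\}$ is $S'$-invariant and contains
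all the spaces $\phi(S^jK)$. But the spaces $S^jK$ span $Z$, because no
eigencovector vanishes on $K$.

Let $\mu=\rank D'\ge1$. Write $D'=B'R^{-1}B'^T$, where $B'$ has $\mu$
independent columns and $R$ is symmetric and invertible. Then (\ref{H'}) is
the Hamiltonian of the Lagrangian system
\begin{equation}\label{LQ'}
\dot y=A'y+B'v,\qquad Q=\tfrac12\,v^TRv+\tfrac12\,y^TC'y .
\end{equation}
The functions $y\circ\phi$ vanish on $K$ and on $SK$, so $\phi$ is
observable. The fibres of $\Delta$ are affine spaces. By Proposition
\ref{p:lift}, $\phi$ is the lift of a global reduction, which is linear and
surjective. \done

\section{Existence of a System in General Position}

\begin{lemma}\label{l:gp}
Let $1\le k<n$. For all linear-quadratic data with $m=n-k$ outside a proper
algebraic set, the pair $(S,K)$ is in general position.
\end{lemma}

Proof. Let $\Pi\subset\CC^{2n}$ be the vertical Lagrangian subspace. Consider
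the complex pairs $(S,K)$ with $\dim K=k$ and $K+SK\subset\Pi$. They form a
vector bundle $\mathcal X$ over the Grassmannian of $k$-planes in $\Pi$,
whose fibre is given by $H_{pp}K=0$. So $\mathcal X$ is smooth and
irreducible. Formulas (\ref{H'}) and (\ref{LQ'}) show that the complex
linear-quadratic data map onto the Zariski open subset where
$\ker H_{pp}=K$.

General position is a constructible condition, and it is open in the usual
topology. If it holds at one point of $\mathcal X$, it therefore holds on a
nonempty Zariski open set. The lemma then follows, because real data are
Zariski dense in complex data.

Any isotropic subspace can be moved into $\Pi$ by a symplectic map. So it is
enough to find one complex pair in general position for each $n>k$. For
$n\ge2k$ we also arrange that $\dim(K+SK)=2k$.

\smallskip
{\it The case $k<n\le2k$.} Here $n-1\le2k-1\le P$. Take a non-resonant $S$.
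The Vandermonde system
\begin{equation}\label{vdm}
\sum_{i=1}^ns_i\lambda_i^{2j+1}=0,\qquad j=0,\dots,n-2,
\end{equation}
has a one-dimensional space of solutions, spanned by a vector with all
$s_i\ne0$. Choose a vector $w$ with $a_i(w)b_i(w)=s_i$. It is cyclic for $S$,
and
\[
\omega_i(S^\alpha w,S^\beta w)
=\bigl((-1)^\beta-(-1)^\alpha\bigr)\,s_i\lambda_i^{\alpha+\beta}.
\]
So $\sum r_i\omega_i$ vanishes on the span of $w,Sw,\dots,S^{n-1}w$ iff
$(r_is_i)$ solves (\ref{vdm}), that is, iff all the $r_i$ are equal. In
particular this span is Lagrangian, and we take it for $\Pi$. For $K$ we take
the span of $w,\dots,S^{k-1}w$.

Thus, on a nonempty Zariski open subset of $\mathcal X$, the matrix $S$ is
non-resonant and the only relation among the forms $\omega_i|_\Pi$ is that
their sum is zero. The equality $K+SK=\Pi$ also holds on a nonempty Zariski
open subset, because $S|_K:K\to\Pi$ is arbitrary and $n\le2k$. A pair in both
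subsets is in general position. For $n=2k$ it has $\dim(K+SK)=2k$.

\smallskip
{\it The step from $n\ge2k$ to $n+1$.} Let $(S,K)$ be in general position,
with $\dim(K+SK)=2k$. Represent $K$ by an embedding
$\iota:\CC^k\to\CC^{2n}$. For arbitrary Hamiltonian $S$ and arbitrary $\iota$
put
\[
\Theta(S,\iota)=\bigl(\omega(\iota\cdot,\iota\cdot),\
\omega(\iota\cdot,S\iota\cdot),\ \omega(S\iota\cdot,S\iota\cdot)\bigr)
\in\CC^P .
\]
The equation $\Theta=0$ says that $K+SK$ is isotropic.

The map $\Theta$ is a submersion at our pair. Indeed, variations of $\iota$
change the first component arbitrarily. A variation $\delta S$ is given by an
arbitrary symmetric form $\sigma=\omega(\cdot,\delta S\,\cdot)$. It does not
change the first component, and it changes the other two by
\[
\sigma(\kappa,\kappa'),\qquad \sigma(S\kappa,\kappa')-\sigma(S\kappa',\kappa)
\qquad(\kappa,\kappa'\in K).
\]
These two forms can be prescribed independently, because $\dim(K+SK)=2k$.

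The values of the polynomial map (\ref{c}) span $\CC^P$. So we can choose
$(\lambda,a,b)$ such that $c=c(\lambda,a,b)$ lies in no proper subspace
spanned by some of the $c_i$. We can also require that
$\lambda_1,\dots,\lambda_n,\lambda$ be non-resonant. For small
$\varepsilon\ne0$, solve
\[
\Theta(S_\varepsilon,\iota_\varepsilon)=-\varepsilon^2c
\]
with $(S_\varepsilon,\iota_\varepsilon)\to(S,\iota)$ as $\varepsilon\to0$. On
$\CC^{2n}\oplus\CC^2$ put
\[
\tilde S=S_\varepsilon\oplus\operatorname{diag}(\lambda,-\lambda),\qquad
\tilde\iota=(\iota_\varepsilon,\varepsilon a,\varepsilon b).
\]
Then $\Theta(\tilde S,\tilde\iota)=0$. The first $n$ vectors of the new pair
are close to $c_1,\dots,c_n$, and the last one is $\varepsilon^2c$.

If $n>P$, any $P$ of the vectors $c_1,\dots,c_n,c$ are independent, and this
persists for the new vectors. If $n\le P$, the old vectors span a space of
dimension $n-1<P$. The $n+1$ new vectors then have rank $n$ and zero sum, so
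any $n$ of them are independent. Non-resonance and the equality
$\dim(K+SK)=2k$ persist for small $\varepsilon$. This completes the
induction. \done

\section{Conclusion}

We have decided the existence of an order reduction in two generic settings.
For an accessible control system with $m<n$, a generic smooth cost admits no
factor system with a control. For a generic linear-quadratic system with
$m<n$, the least order of a factor system is $\nu_*$ when $\nu_*<n$, and
there is no factor system otherwise. Nonlinear morphisms do no better than
linear ones.

For an individual nonlinear system the results are less complete. Proposition
\ref{p:full} decides the existence of factor systems with $\mu=\nu$ under a
constant rank assumption, away from the equilibria of the factor. For
$\mu<\nu$, Propositions \ref{p:bound} and \ref{p:rigid} give necessary
conditions that need only differentiation and linear algebra. We do not claim
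that they are sufficient. Constrained controls and abnormal extremals have
not been considered.

\begin{thebibliography}{99}

\bibitem{bor} I.~Borovikov, Order reduction of optimal control systems,
arXiv:math/0409111 (2004).

\bibitem{ech} A.~Echeverr\'{\i}a-Enr\'{\i}quez, J.~Mar\'{\i}n-Solano,
M.~C.~Mu\~noz-Lecanda, N.~Rom\'an-Roy, Geometric reduction in optimal control
theory with symmetries, arXiv:math-ph/0206036 (2002).

\bibitem{mar} E.~Mart\'{\i}nez, Lie algebroids in classical mechanics and
optimal control, arXiv:math-ph/0703062 (2007).

\bibitem{ilss} A.~Ibort, M.~Leok, R.~Salmoni, C.~Sard\'on, Dirac structures
and reduction of optimal control problems with symmetries, arXiv:2610.31033
(2026).

\bibitem{hen} M.~Henneaux, Equations of motion, commutation relations and
ambiguities in the Lagrangian formalism, Ann. Physics 140 (1982).

\bibitem{cpt} M.~Crampin, G.~E.~Prince, G.~Thompson, A geometrical version of
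the Helmholtz conditions in time-dependent Lagrangian dynamics, J. Phys. A 17
(1984).

\bibitem{jmz} F.~Jean, S.~Maslovskaya, I.~Zelenko, On projective and affine
equivalence of sub-Riemannian metrics, arXiv:1801.04257 (2018).

\bibitem{jm} F.~Jean, S.~Maslovskaya, Inverse optimal control problem: the
linear-quadratic case, Proc. IEEE Conference on Decision and Control (2018).

\bibitem{son} E.~D.~Sontag, Universal nonsingular controls, Systems Control
Lett. 19 (1992).

\bibitem{cor} J.-M.~Coron, Linearized control systems and applications to
smooth stabilization, SIAM J. Control Optim. 32 (1994).

\bibitem{ag} A.~A.~Agrachev, R.~V.~Gamkrelidze, Feedback-invariant optimal
control theory and differential geometry I. Regular extremals, J. Dynam.
Control Systems 3 (1997).

\bibitem{lrr} A.~Lazrag, L.~Rifford, R.~Ruggiero, Franks' lemma for
$C^2$-Ma\~n\'e perturbations of Riemannian metrics and applications to
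persistence, arXiv:1502.01145 (2015).

\end{thebibliography}

\end{document}
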